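# Preference Elicitation from Near-Ties: The Query Complexity of Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How many trajectory comparisons must an expert make before a good policy can be learned from reward-free offline data? For stochastic environments, existing guarantees multiply the complexity of the reward class by a factor $\kappa$ that is exponential in the range of returns. We show that these two costs add. For $d$-dimensional linear rewards, $\tilde O((d^2+\kappa)/\epsilon^2)$ Bradley–Terry comparisons suffice, and they can be chosen with polynomially many calls to a planner. Lower bounds match both terms up to logarithms. For general reward classes, an eluder dimension times the log-size of the class replaces $d^2$, and $\kappa$ shrinks to a quantity determined by the gaps between attainable returns. This quantity is polynomial when the gaps are bounded. The exponential term disappears for quantile objectives. In deterministic environments the link function need not be known, and a reliable expert answers a number of queries nearly linear in the eluder dimension. All three algorithms measure a trajectory against another of nearly equal return.

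## 1 Introduction

In many applications of reinforcement learning (RL), the environment cannot be explored and the reward cannot be written down. The learner has logged trajectories, and an expert who can say which of two trajectories is better. Pace et al. (2025) formalized this setting. They asked which trajectories should be shown to the expert so that the best offline policy is found with the fewest queries.

Existing answers have the form $\mathrm{poly}(\kappa)\times(\text{complexity of the reward class})/\epsilon^2$. Under the Bradley–Terry model $\kappa\approx e^{R_{\max}}$, where the return range $R_{\max}$ typically grows with the horizon. The factor appears because a lopsided comparison carries little information. It can be avoided in bandit problems (Chen et al., 2025), where it suffices to know which outcome is best. Under stochastic transitions, the learner must choose between lotteries, and so must learn *how much* better one outcome is than another.

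We show that this last task is one-dimensional. Our algorithms keep a short sorted list of trajectories, which we call a **ladder**. A new trajectory is placed by binary search and measured against a nearby rung, where comparisons are informative. The reward class is learned entirely from these near-ties. Lopsided comparisons are measured only between consecutive rungs, and there are at most $R_{\max}$ such pairs.

Our contributions are as follows. (1) Section 5 gives an elicitation strategy for general reward classes in which the link function has an **additive, dimension-free cost**. (2) For linear rewards, Section 5.3 gives a version that **accesses the simulator only through planning and rollouts**. (3) Section 6 treats deterministic environments with **no model of the link**. (4) Section 7 proves **nearly matching lower bounds**. One of them shows that the rate stated by Pace et al. (2025, Theorem 6.1) cannot hold without an additional dimension factor.

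## 2 Related Work

Table 1 compares the closest guarantees for expected return under stochastic transitions.

*Table 1: Comparisons needed for reward error $\epsilon$. Here $d$ is a linear dimension, $D$ an eluder dimension, and $\Lambda\le5\kappa$. Logarithms, and horizon factors in prior work, are omitted.*

| Method | Rewards | Comparisons |
|---|---|---|
| Wang et al. (2023) | general | $\kappa^2D^2/\epsilon^2$ |
| Yang et al. (2026) | general | $\kappa D\log\lvert\mathcal F_R\rvert/\epsilon^2$ |
| Schlaginhaufen et al. (2025), planner-based | linear | $\kappa d^3/\epsilon^2$ |
| **Theorem 5.1** | general | $(D\log\lvert\mathcal F_R\rvert+\Lambda)/\epsilon^2$ |
| **Theorem 5.2**, planner-based | linear | $(d^2+\kappa)/\epsilon^2$ |

**Offline preference-based RL.** Zhan et al. (2024) study a fixed preference dataset. Shin et al. (2023) select queries among logged trajectories, and Pace et al. (2025) among simulated ones. Our treatment of transitions is standard model-based pessimism (Uehara and Sun, 2022). From Wang et al. (2023) we take the rule of querying only where plausible rewards disagree. They compare against one fixed trajectory.

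**Dependence on the link.** Faury et al. (2020) reduced the role of $\kappa$ in logistic bandits. Chen et al. (2025), Zhang et al. (2026) and Ben Yahmed et al. (2026) address it for preference bandits. There, the alternatives being compared are the decisions themselves, so no lottery has to be valued.

**Learning from comparisons.** Kane et al. (2017) and Cohen-Addad et al. (2025) study noise-free comparisons of linear functions. The subspace-learning method of the latter, also used by Fox and Woodruff (2026), keeps sorted representatives and infers values from exact ties. It is the closest predecessor of our ladder. Xu et al. (2020) also rank first and then calibrate in one dimension, using numerical labels. Section 5.3 builds on randomized exploration (Wu and Sun, 2024; Schlaginhaufen et al., 2025) and Gaussian-width design (Katz-Samuels et al., 2020).

## 3 Problem Formulation

### 3.1 Preliminaries

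**Environment.** We consider an episodic MDP with a fixed initial state, $H$ transitions per episode and kernel $T$. States, actions and the policy class $\Pi$ are finite, but no query bound depends on their number. A policy induces a trajectory law $d_T^\pi$ and has value $V^\pi_{T,R}=\mathbb E_{\tau\sim d_T^\pi}R(\tau)$. The return $R(\tau)$ need not be additive over time. For a function $f$ and a pair $e=(\tau,\tau')$, we write $f(e)=f(\tau,\tau')=f(\tau)-f(\tau')$.

**Preferences.** Except in Section 6, each query returns "$\tau\succ\tau'$" independently with probability $\sigma(R(\tau,\tau'))$, where $\sigma$ is the logistic function. We put $\kappa=1/\sigma'(R_{\max})\in[e^{R_{\max}},4e^{R_{\max}}]$.

**Notation.** Throughout, $\epsilon,\delta\in(0,1/2]$ and $C$ denotes a large absolute constant. The notation $\tilde O$ hides polylogarithmic factors in the dimension, norm bounds, $\log|\mathcal F_R|$, $R_{\max}$, $1/\epsilon$ and $1/\delta$. It hides no power of $R_{\max}$.

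### 3.2 Offline Preference Elicitation

The learner has $N_o$ logged transitions $(s_i,a_i,s_i')$, where $s_i'\sim T(\cdot|s_i,a_i)$ given the past. It may compare any two members of a **pool** $\mathcal X$ of logged or simulated trajectories.

**Assumption 3.1 (Realizability).** The kernel $T$ lies in a known finite class $\mathcal F_T$. The return $R$ lies in a known class $\mathcal F_R$ of functions with values in $[0,R_{\max}]$.

The class is *linear* if $f(\tau)=\langle\theta,\phi(\tau)\rangle$ with $\phi(\tau)\in\mathbb R^d$, $\|\phi(\tau)\|\le1$ and $\|\theta\|\le B$.

**Definition 3.1 (Elicitation goals).** A function $\hat R$ *calibrates* the pool if $|\hat R(\tau,\tau')-R(\tau,\tau')|\le\epsilon$ for all $\tau,\tau'\in\mathcal X$. It *ranks* the pool if $\hat R(\tau)\ge\hat R(\tau')$ implies $R(\tau)\ge R(\tau')-\epsilon$.

**Definition 3.2 (Dimension).** $D(\lambda)$ is the greatest length, taken to be at least one, of a sequence of pairs $e_t$ for which there are $g_t=f_t-f_t'$, with $f_t,f_t'\in\mathcal F_R\cup\{0\}$, such that
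$$g_t(e_t)^2>\lambda^2+\sum_{s<t}g_t(e_s)^2\qquad\text{for all }t.$$
We write $D=D(\epsilon/13)$.

Up to a logarithm, $D$ is at most the eluder dimension (Russo and Van Roy, 2013) of the return differences of $\mathcal F_R\cup\{0\}$. For linear classes, $D=\tilde O(d)$ (Appendix A.1).

**Definition 3.3 (Calibration cost).** Let $b_0<\dots<b_J$ be the distinct values of $\lfloor R(\tau)\rfloor$ on the pool. Then
$$\Lambda=\Big(1+\sum_{j=1}^Je^{(b_j-b_{j-1})/2}\Big)^2.$$

We always have $\Lambda\le5\kappa$, by inequality (4) below. If consecutive returns differ by at most $G$, then $\Lambda=O(1+R_{\max}^2e^G)$.

**Definition 3.4 (Concentrability; Zhan et al., 2024).** $C_T(\pi)$ is the least number such that, for all $T'\in\mathcal F_T$,
$$\frac1H\sum_{h<H}\mathbb E_{d_T^\pi}\|(T-T')(\cdot|s_h,a_h)\|_1\le C_T(\pi)\Big(\frac1{N_o}\sum_i\|(T-T')(\cdot|s_i,a_i)\|_1^2\Big)^{1/2}.$$

## 4 Offline Preference-based RL from an Elicited Reward

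**Model learning.** Let $\hat T$ maximize the likelihood of the logged data. Let $\mathcal T$ contain the models whose log-likelihood is within $\beta_T=\log(|\mathcal F_T|/\delta)$ of the maximum. Define
$$u(\pi)=\max_{T'\in\mathcal T}\mathrm{TV}(d_{T'}^\pi,d_{\hat T}^\pi),\qquad \omega(\pi)=HC_T(\pi)\sqrt{12\beta_T/N_o}.$$

**Pessimistic policy optimization.** Unless stated otherwise, the pool contains every trajectory that $\hat T$ can generate under $\Pi$. Calibration then implies
$$V^\pi_{\hat T,R}-V^{\pi'}_{\hat T,R}\le V^\pi_{\hat T,\hat R}-V^{\pi'}_{\hat T,\hat R}+\epsilon\qquad\text{for all }\pi,\pi'\in\Pi.\tag{1}$$

**Proposition 4.1.** With probability at least $1-2\delta$, the following hold for every $\pi\in\Pi$.

**(a) Expected return.** If (1) holds and $\hat\pi$ maximizes $V^{\pi'}_{\hat T,\hat R}-R_{\max}u(\pi')$, then
$$V^\pi_{T,R}-V^{\hat\pi}_{T,R}\le\underbrace{2R_{\max}\,\omega(\pi)}_{\text{transition term}}+\underbrace{\epsilon}_{\text{reward term}}.$$

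**(b) Quantiles.** Suppose $\hat R$ ranks the pool, and fix $q\in(0,1)$. Let $(\hat\pi,\hat v)$ maximize $\hat v$ subject to $d^{\hat\pi}_{\hat T}(\hat R\ge\hat v)\ge q+u(\hat\pi)$. If $d_T^\pi(R\ge v)\ge q+2\omega(\pi)$, then $d_T^{\hat\pi}(R\ge v-\epsilon)\ge q$.

**(c) Deterministic environments.** Suppose all models and policies are deterministic, and let the pool consist of the rollouts of policies with $u=0$. Let $\hat\pi$ be such a policy whose rollout is $\epsilon$-optimal in the pool. If $\omega(\pi)<1$, then $V^\pi_{T,R}-V^{\hat\pi}_{T,R}\le\epsilon$.

It remains to meet these three requirements with few queries.

## 5 Preference Elicitation from Near-Ties

**The ladder.** For $c\in\{1,5\}$, the routine $\mathrm{Test}(e,c)$ repeats a comparison and checks the win frequency against $\sigma(\pm(c+\frac12))$. It concludes that $R(e)\ge c$, that $R(e)\le-c$, or that the pair is *close*, meaning $|R(e)|\le c+1$. The $i$-th test uses $C\log(2i/\delta)$ queries. By Hoeffding's inequality, all conclusions are correct with probability at least $1-\delta/4$.

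A ladder is a list of *rungs* $x_0,\dots,x_K\in\mathcal X$. Its *steps* $(x_j,x_{j-1})$ have heights $\Delta_j=R(x_j,x_{j-1})\ge1$, so $K\le R_{\max}$. The routine $\mathrm{Locate}(\tau)$ runs binary search with $\mathrm{Test}(\cdot,1)$. If a test reports a close rung $x$, it returns $x$. Otherwise it inserts $\tau$ as a new rung.

**Learning from close pairs.** A *measurement* is one fresh query of a close pair $e_s$, with answer $o_s\in\{0,1\}$. Let $L(f)=\sum_s(\sigma(f(e_s))-o_s)^2$ and $\beta_R=\log(4|\mathcal F_R|/\delta)$, and define
$$\mathcal R=\Big\{f\in\mathcal F_R:\ |f(e_s)|\le6\text{ for all }s,\ \ L(f)\le\min_{\mathcal F_R}L+\beta_R\Big\}.$$
Set $\lambda=\epsilon/13$. A pair $e$ is *known with value $c$* if $|f(e)-c|\le2\lambda$ for all $f\in\mathcal R$.

> **Algorithm 1: Ladder elicitation**
>
> 1. For each $\tau\in\mathcal X$, assign a rung $x(\tau)$ and an offset $c(\tau)\in[-2,2]$:
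>    - If $(\tau,x)$ is known with a value in $[-2,2]$ for some rung $x$, use that rung and value.
>    - Otherwise call $\mathrm{Locate}(\tau)$. If $\tau$ becomes a rung, set $x(\tau)=\tau$ and $c(\tau)=0$.
>    - If Locate returns $x$, measure $(\tau,x)$ until it is known with a value in $[-2,2]$, and use that rung and value.
> 2. Assign a height $h_j$ to each step:
>    - *To calibrate:* estimate $\Delta_j$ as in Lemma A.3.
>    - *To rank:* run $\mathrm{Test}(\cdot,5)$. If the step is close, measure it until it is known and use its value. Otherwise set $h_j=5$.
> 3. Output $\hat R(\tau)=c(\tau)+\sum_{j\le i}h_j$, where $x(\tau)=x_i$.

### 5.1 Theoretical Guarantees

The following result is proved in Appendix A.4.

**Theorem 5.1.** Let $\mathcal F_R$ be finite. With probability at least $1-\delta$, Algorithm 1 calibrates the pool using
$$N_p=\tilde O\bigg(\underbrace{\frac{D\log(2|\mathcal F_R|)}{\epsilon^2}}_{\text{reward class}}+\underbrace{\frac{\Lambda}{\epsilon^2}}_{\text{link}}\bigg)$$
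comparisons. Its ranking variant ranks the pool with the same probability using
$$N_p=\tilde O\big(D\log(2|\mathcal F_R|)/\epsilon^2+R_{\max}\big)$$
comparisons. Neither variant needs to know $D$ or $\Lambda$.

### 5.2 Discussion

**Comparisons and ratings.** The first term is the usual eluder bound for learning from noisy numerical ratings. The only further cost is that of measuring one ladder.

**What simulation contributes.** A simulator can fill gaps between returns. Suppose per-step rewards lie in $[0,1]$ and the pool is closed under splicing the prefix of one trajectory to the suffix of another. Splices of the worst and best trajectories cross the whole range in increments of at most one. Hence $\Lambda=O(H^2)$, although $\kappa$ may be exponential in $H$. These useful trajectories need not come from any near-optimal policy.

### 5.3 Implementation with a Planner

Algorithm 1 scans the pool. For linear rewards, we can replace the scan by a planner $\mathrm{Plan}(v)\in\arg\max_\pi\mathbb E_{d_{\hat T}^\pi}\langle v,\phi(\tau)\rangle$. In this subsection, set
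$$\ell=C\log\frac{d(2+B)(2+R_{\max})}{\epsilon\delta},\quad\lambda=\frac{\epsilon}{C\ell^2},\quad n=\Big\lceil\frac d{\lambda^2}\Big\rceil,\quad m=\Big\lceil\frac{4dB^2\ell}{\lambda^2}\Big\rceil.$$
The algorithm keeps a ladder and a set $E$ of close pairs. Each $e\in E$ has weight $n_e=n$. Steps have the weights of Lemma A.3, updated whenever the ladder changes. With $z_{(\tau,\tau')}=\phi(\tau)-\phi(\tau')$, let
$$A=B^{-2}I+\sum_{e\in E}n_ez_ez_e^\top,\qquad\Sigma=A+\sum_{\text{steps }e}n_ez_ez_e^\top.$$

> **Algorithm 2: Ladder elicitation with a planner**
>
> 1. Start with one rollout as the only rung, and $E=\emptyset$.
> 2. Draw $\tilde\theta\sim\mathcal N(0,\Sigma^{-1})$, then a rollout $\tau$ of $\mathrm{Plan}(\tilde\theta)$ in $\hat T$.
> 3. If $\|z_{(\tau,x)}\|_{A^{-1}}^2>1/n$ for every rung $x$, call $\mathrm{Locate}(\tau)$. If it returns $x$, add $(\tau,x)$ to $E$.
> 4. Repeat lines 2–3 until $m$ consecutive draws make no call to Locate.
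> 5. For each step and each pair in $E$, average $n_e$ fresh estimates from Lemma A.2 to obtain $\bar Z_e$. Output $\hat\theta=\Sigma^{-1}\sum_en_ez_e\bar Z_e$.

**Theorem 5.2.** For a linear class, with probability at least $1-\delta$, the reward $\hat R=\langle\hat\theta,\phi\rangle$ satisfies (1), and Algorithm 2 uses
$$N_p=\tilde O\big((d^2+\kappa)/\epsilon^2\big)$$
comparisons. Apart from reading the answers, it uses $\mathrm{poly}(d,B,R_{\max},1/\epsilon,\log(1/\delta))$ planner calls, rollouts and arithmetic operations.

The proof is in Appendix A.5. Proposition 4.1(a) then gives a policy after one pessimistic optimization, which is the same step that a known reward would require.

## 6 Preference Elicitation without a Link Function

In a deterministic environment we need only a near-best trajectory. For this, the following assumption can replace the Bradley–Terry model. Let $\lambda=\epsilon/13$ and $\eta=\lambda/\sqrt D$.

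**Assumption 6.1 (Ordinal expert).** Answers are independent, with win probabilities $p(\tau,\tau')=1-p(\tau',\tau)$. If $R(\tau,\tau')\ge0$, then $p(\tau,\tau')\ge\frac12$. If $R(\tau,\tau')\ge\eta$, then $p(\tau,\tau')\ge\frac12+\nu$, where $\nu>0$ is known.

A test now estimates $p$ with error below $\nu/2$. It reports *close* when the estimate is within $\nu/2$ of $\frac12$, in which case $|R(e)|<\eta$. Otherwise it identifies the strictly better trajectory. Locate uses this test, so rungs remain sorted but may be arbitrarily near one another.

No distance can be measured with such a test. We instead refine an approximate ordering of the pool.

> **Algorithm 3: Ordinal elicitation**
>
> Order the pool arbitrarily. Repeat the following sweep $\lceil\log_2(1+R_{\max}/\lambda)\rceil$ times, then output the first trajectory.
>
> 1. Start an empty ladder. Let $E$ always consist of its current steps and the close pairs recorded in this sweep.
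> 2. For each $\tau$ in order, look for a rung $x$ such that
> $$f(\tau,x)^2\le\lambda^2+\tfrac1{36}\textstyle\sum_{e\in E}f(e)^2\quad\text{for all }f\in\mathcal F_R.\tag{2}$$
>    If one exists, set $x(\tau)=x$. Otherwise call $\mathrm{Locate}(\tau)$. If it returns $x$, record $(\tau,x)$ and set $x(\tau)=x$. If not, set $x(\tau)=\tau$.
> 3. Reorder the pool by the position of $x(\tau)$ on the ladder, best first.

### 6.1 Theoretical Guarantees

**Theorem 6.1.** Let $M=D\log(2D)\log(2+R_{\max}/\epsilon)$. Under Assumption 6.1, with probability at least $1-\delta$, Algorithm 3 finds an $\epsilon$-optimal member of the pool using $O(M\nu^{-2}\log(2+M/\delta))$ comparisons. The class $\mathcal F_R$ may be infinite.

The proof is in Appendix A.6.

### 6.2 Discussion

A reliable expert, for whom $\nu$ is constant, answers $\tilde O(D)$ queries. This includes the noise-free limit, where bounds containing $\kappa$ are vacuous. For a Bradley–Terry expert we may take $\nu=\eta/5$, which gives $\tilde O(D^2/\epsilon^2)$. In both cases the dependence on $R_{\max}$ is polylogarithmic.

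## 7 Lower Bounds

The following bounds hold even when $T$ is known, so no amount of offline data removes them.

**Theorem 7.1.** Consider any algorithm that asks at most $N$ Bradley–Terry comparisons and succeeds with probability at least $3/4$ for every reward in the class. In (a)–(c), success means returning an $\epsilon$-optimal policy, and $\epsilon\le1/8$.

**(a)** For each $d$, there is a deterministic MDP with $R_{\max}\le1$ and $2^d$ linear rewards in dimension $d+1$ for which $N\ge d^2/(256\epsilon^2)$.

**(b)** For any $\Delta_1,\dots,\Delta_K\ge1$, there is an MDP with two candidate rewards for which
$$N\ge\frac{(\sum_je^{\Delta_j/2})^2}{1024\epsilon^2}=\Omega(\Lambda/\epsilon^2).$$
The gaps between its consecutive returns are the $\Delta_j$, each occurring twice, up to perturbations of size $8\epsilon$.

**(c)** If $R_{\max}\ge3$ and $\epsilon\le1/(4R_{\max})$, there is an MDP with two candidate rewards for which $N=\Omega(\kappa/(R_{\max}^2\epsilon^2))$.

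**(d)** For large $R_{\max}$, ranking requires $N=\Omega(R_{\max}/\log R_{\max})$ for some class of at most $R_{\max}$ linear rewards in dimension $O(\log R_{\max})$.

Two rewards always form a linear class in dimension two. Parts (a) and (c) therefore match Theorem 5.2 up to logarithms, including a factor $R_{\max}^2\approx\log^2\kappa$ in the second term. Parts (b) and (d) show that the second terms in Theorem 5.1 are needed.

Pace et al. (2025, Theorem 6.1) would give $N=O(d/\epsilon^2)$ on the instance in (a), which is impossible for large $d$. Their argument bounds the uncertainty of a new query by the uncertainty on pairs already queried. That step needs a dimension factor.

## 8 Conclusion

The cost of learning a reward class and the cost of a saturating link can be paid separately. The second cost depends on the goal. It is polylogarithmic in $R_{\max}$ for choosing a trajectory and nearly linear for ranking. For choosing among lotteries, it is exponential only in the gaps between returns.

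Some limitations remain. Algorithms 1 and 3 enumerate the pool, and planner-based versions for nonlinear classes are open. Our lower bounds concern worst-case classes and do not give optimality for each individual class. Finally, we assume that any two pool trajectories can be compared, which excludes protocols restricted to responses to one prompt.

## A Theoretical Details

Appendices A.1–A.3 collect the tools and prove Proposition 4.1. Appendices A.4–A.7 prove the four theorems in order.

### A.1 Counting Informative Pairs

We use the splitting argument of Russo and Van Roy (2013).

**Lemma A.1.** Let $k\ge1$ be an integer. A sequence as in Definition 3.2 that satisfies only
$$g_t(e_t)^2>\lambda^2+\frac1k\sum_{s<t}g_t(e_s)^2$$
has length at most $kD(\lambda)$.

*Proof.* Keep $k$ bins. Put $e_t$ in the bin whose current members have the smallest sum of $g_t(e_s)^2$. That sum is at most $1/k$ of the total, so each bin satisfies Definition 3.2. ∎

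**Relation to the eluder dimension.** Group a sequence from Definition 3.2 by the interval $(\rho,2\rho]$, with $\rho=2^i\lambda$, that contains $|g_t(e_t)|$. Within a group, each past sum is at most $4\rho^2$. Splitting it into four bins as above gives past sums at most $\rho^2$, so each bin is an eluder sequence at scale $\rho$. There are $O(\log(2+R_{\max}/\lambda))$ groups.

**Linear classes.** Suppose $\|z_t\|\le2$ and $\|z_t\|^2_{V_t^{-1}}>1$ for $t\le N$, where $V_t=\alpha I+\sum_{s<t}z_sz_s^\top$. Each term doubles the determinant. Comparing determinant and trace gives
$$2^N\le\Big(1+\frac{4N}{\alpha d}\Big)^d,\qquad\text{so}\qquad N=O(d\log(2+1/\alpha)).\tag{3}$$
By Cauchy–Schwarz, Definition 3.2 implies this hypothesis with $\alpha=\lambda^2/(4B^2)$.

### A.2 Model-based Pessimism: Proof of Proposition 4.1

Fix $T'$. Let $r_i=T'(s_i'|s_i,a_i)/T(s_i'|s_i,a_i)$ and $v_i=\|(T-T')(\cdot|s_i,a_i)\|_1^2$. Given the past and $(s_i,a_i)$, we have $\mathbb Er_i\le1$ and $\mathbb E\sqrt{r_i}\le1-v_i/8$. Markov's inequality and a union bound show that, with probability at least $1-2\delta$, every $T'$ satisfies
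$$\sum_i\log r_i\le\beta_T,\qquad\frac18\sum_iv_i\le\beta_T-\frac12\sum_i\log r_i.$$
The first inequality gives $T\in\mathcal T$. For $T'\in\mathcal T$, the second gives $\sum_iv_i\le12\beta_T$. Coupling the two models step by step yields $\mathrm{TV}(d_T^\pi,d_{T'}^\pi)\le\omega(\pi)/2$. Therefore
$$\mathrm{TV}(d_T^\pi,d_{\hat T}^\pi)\le u(\pi)\le\omega(\pi).$$

**(a)** By (1), and then by the choice of $\hat\pi$,
$$V^\pi_{T,R}-V^{\hat\pi}_{T,R}\le V^\pi_{\hat T,\hat R}-V^{\hat\pi}_{\hat T,\hat R}+\epsilon+R_{\max}(u(\pi)+u(\hat\pi))\le\epsilon+2R_{\max}u(\pi).$$

**(b)** Let $v'=\min\{\hat R(\tau):\tau\in\mathcal X,\ R(\tau)\ge v\}$. Then $d^\pi_{\hat T}(\hat R\ge v')\ge q+u(\pi)$, so $\hat v\ge v'$. By the ranking property, $\hat R(\tau)\ge v'$ implies $R(\tau)\ge v-\epsilon$. Under $\hat\pi$, this event has probability at least $q+u(\hat\pi)$ in $\hat T$, and hence at least $q$ in $T$.

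**(c)** Here $u\in\{0,1\}$. A policy with $u=0$ has the same rollout in $T$ and $\hat T$, and $\omega(\pi)<1$ forces $u(\pi)=0$. ∎

### A.3 Measuring the Ladder

If $t_1,\dots,t_k\ge1$ have sum $t$, then each is at most $t-(k-1)$. Thus
$$\sum_je^{t_j/2}\le ke^{-(k-1)/2}e^{t/2}\le\frac2{\sqrt e}\,e^{t/2}.\tag{4}$$

The next estimator is inverse binomial sampling (DeGroot, 1959).

**Lemma A.2.** For a pair with $R(e)=\Delta$, there is an estimator $Z$ with mean $\Delta$ such that $Z-\Delta$ is subexponential with an absolute constant. With probability at least $1-2e^{-k/4}$, producing $k$ independent copies takes $O(ke^{|\Delta|})$ queries.

*Proof.* Let $p=\sigma(\Delta)$ and $\mathsf h(N)=\sum_{i=1}^N1/i$. Let $N$ count losses before the first win. In a fresh sequence, let $N'$ count wins before the first loss. Set $Z=\mathsf h(N')-\mathsf h(N)$. Since
$$\mathbb E\,\mathsf h(N)=\sum_{i\ge1}(1-p)^i/i=-\log p,$$
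we have $\mathbb EZ=\log(p/(1-p))=\Delta$.

For the tails, note that $0\le\mathsf h(N)-\log(N+1)\le1$. The facts $\mathbb E(N+1)=1/p$ and $\Pr(N+1\le y)\le py$ give $\Pr(|\log(p(N+1))|>t)\le2e^{-t}$. The same argument applies to $N'$.

Finally, by a Chernoff bound, $\lceil2k/p\rceil$ queries contain $k$ wins except with probability $e^{-k/4}$. The analogous bound holds for losses, and $1/p+1/(1-p)\le4e^{|\Delta|}$. ∎

**Lemma A.3.** Let $\lambda\le1$, $\ell\ge C\log((2+R_{\max})/\delta)$ and $S=\sum_je^{\Delta_j/2}$. For each step, let the *pilot* $\tilde\Delta_j$ average $\lceil\ell\rceil$ copies of $Z$, and define the weight
$$n_j=\Big\lceil\frac{\ell}{\lambda^2}\,e^{-\tilde\Delta_j/2}\sum_ie^{\tilde\Delta_i/2}\Big\rceil.$$
Then $\sum_j1/n_j\le\lambda^2/\ell$. Let $h_j$ average $n_j$ fresh copies of $Z$. With probability at least $1-\delta/4$, we have $|\sum_{j\le i}(h_j-\Delta_j)|\le\lambda$ for all $i$, and $O(\ell S^2/\lambda^2)$ queries are used.

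*Proof.* The bound on $\sum_j1/n_j$ follows from the definition. Given the pilots, each partial sum is a weighted sum of independent centered subexponential variables. Both the largest coefficient and the sum of squared coefficients are at most $\lambda^2/\ell$. Bernstein's inequality bounds the failure probability by $2e^{-\Omega(\ell)}$.

Likewise, each pilot is within one of $\Delta_j$ except with probability $2e^{-\Omega(\ell)}$. Since $n_j\ge\ell$, Lemma A.2 bounds the cost by $O(\sum_jn_je^{\Delta_j})=O(\ell S^2/\lambda^2)$. A union bound over the at most $R_{\max}$ steps completes the proof. ∎

### A.4 Query Complexity of Ladder Elicitation: Proof of Theorem 5.1

**The confidence set.** For $f\in\mathcal F_R$, put $w_s=\sigma(f(e_s))-\sigma(R(e_s))$ and $\xi_s=o_s-\sigma(R(e_s))$. By Hoeffding's lemma, $\exp(2\sum_sw_s\xi_s-\frac12\sum_sw_s^2)$ is a supermartingale. Ville's inequality and a union bound give, with probability at least $1-\delta/4$, at all times and for all $f$,
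$$L(f)-L(R)=\sum_sw_s^2-2\sum_sw_s\xi_s\ge\frac12\sum_sw_s^2-\beta_R.$$
Assume this event, and that all tests are correct. Every measured pair has $|R(e_s)|\le6$, so $R\in\mathcal R$ throughout. Every $f\in\mathcal R$ has $\sum_sw_s^2\le4\beta_R$. Since $\sigma'$ is bounded below by an absolute constant on $[-6,6]$,
$$\sum_s(f-R)(e_s)^2\le C\beta_R\qquad\text{for all }f\in\mathcal R.\tag{5}$$

**The number of measurements.** When $e_t$ is measured, it is not known with value $R(e_t)$. In line 1 this is because $R(e_t)\in[-2,2]$ would be an admissible value. Hence some $f_t\in\mathcal R$ has $(f_t-R)(e_t)^2>4\lambda^2$. By (5), Lemma A.1 applies with $k=\lceil C\beta_R/(3\lambda^2)\rceil$. There are therefore $O(D\beta_R/\epsilon^2)$ measurements.

Each call to Locate creates a rung or is followed by a measurement, and uses $O(\log(2+R_{\max}))$ tests. Apart from Lemma A.3, the total cost is thus $\tilde O(D\beta_R/\epsilon^2+K)$.

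**Calibration.** Each offset satisfies $|c(\tau)-R(\tau,x(\tau))|\le2\lambda$. By Lemma A.3,
$$|\hat R(\tau)-R(\tau)+R(x_0)|\le3\lambda.$$
All differences are therefore accurate to $6\lambda\le\epsilon$.

It remains to show $S=O(\sqrt\Lambda)$. Rungs have distinct integer parts of their returns, so $K\le J\le\sqrt\Lambda$. Steps of height at most $8$ therefore contribute $O(\sqrt\Lambda)$ to $S$.

Now suppose $\Delta_j>8$. Every pool return is less than $3$ from a rung, so none lies in $[R(x_{j-1})+3,\,R(x_j)-3]$. The nearest returns on either side have consecutive integer parts $b_{i-1},b_i$ in Definition 3.3, with $b_i-b_{i-1}\ge\Delta_j-7$. Different steps give different indices $i$. These steps contribute at most $e^{7/2}\sqrt\Lambda$, which proves the first bound.

**Ranking.** Suppose $\hat R(\tau)\ge\hat R(\tau')$ but $R(\tau)<R(\tau')$. Consider the steps between their rungs.

- If $x(\tau')$ is at or above $x(\tau)$, their assigned heights sum to at most $c(\tau)-c(\tau')\le4$.
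- Otherwise, their true heights sum to at most $4+4\lambda<5$.

A step not reported close has both heights at least $5$. Every step has true height at least $1$ and assigned height at least $1-2\lambda>4/5$. In either case, there are at most four intervening steps, and all were reported close.

Thus $\hat R(\tau,\tau')$ is a signed sum of at most six estimates, each accurate to $2\lambda$. It follows that $R(\tau,\tau')\ge-12\lambda\ge-\epsilon$. Since $K\le R_{\max}$, the second bound follows. ∎

### A.5 Query Complexity with a Planner: Proof of Theorem 5.2

Assume all tests are correct.

**Cost.** Inequality (3), with $\alpha=1/(nB^2)$, gives $|E|=O(d\ell)$. Locate is therefore called $O(d\ell+R_{\max})$ times, with at most $m$ draws between calls. This gives the computational bound.

Only newly created steps need new pilots. Steps created at an end of the ladder cover disjoint intervals, so their values $e^\Delta$ sum to $O(\kappa)$ by (4). Splitting a step of height $\Delta$ creates two steps whose values sum to at most $(2/e)e^\Delta$. Summing the geometric series, all pilots cost $O(\ell\kappa)$.

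In line 5, the pairs in $E$ cost $O(n|E|)=\tilde O(d^2/\epsilon^2)$. The steps cost $\tilde O(\kappa/\epsilon^2)$ by Lemma A.3 and (4). As in that lemma, these cost bounds hold together with probability at least $1-\delta/4$.

**The width at termination.** Let $\phi(\pi)=\mathbb E_{d_{\hat T}^\pi}\phi(\tau)$, and define the seminorm
$$\|v\|_\Pi=\max_{\pi,\pi'}\langle v,\phi(\pi)-\phi(\pi')\rangle.$$
Let $p$ be the probability that a draw triggers Locate in the current state. If $p>\ell/m$, the algorithm stops in that state with probability at most $e^{-\ell}$. So, with probability at least $1-\delta/4$, the final state has $p\le\ell/m$. Fix such a state.

For each rung $x$ and vector $v$, Cauchy–Schwarz gives
$$\langle v,z_{(x,x_0)}\rangle\le\Big(\sum_j1/n_j\Big)^{1/2}\|v\|_\Sigma\le\lambda\|v\|_\Sigma.$$
Hence $\langle\tilde\theta,z_{(x,x_0)}\rangle$ is a centered Gaussian with variance at most $\lambda^2$.

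If a draw $(\tilde\theta,\tau)$ does not trigger Locate, then $A\preceq\Sigma$ gives
$$\langle\tilde\theta,z_{(\tau,x_0)}\rangle\le\|\tilde\theta\|_\Sigma/\sqrt n+\max_x\langle\tilde\theta,z_{(x,x_0)}\rangle,$$
and the right side is nonnegative. Otherwise the left side is at most $2\|\tilde\theta\|$, where $\mathbb E\|\tilde\theta\|^2\le dB^2$. By symmetry of $\tilde\theta$ and optimality of the planner,
$$\tfrac12\mathbb E\|\tilde\theta\|_\Pi=\mathbb E\langle\tilde\theta,z_{(\tau,x_0)}\rangle\le\sqrt{d/n}+\lambda\sqrt{2\log(1+R_{\max})}+2B\sqrt{dp}=O(\lambda\sqrt\ell).\tag{6}$$

**Estimation error.** Let $\theta$ be the true parameter. Put $v_e=\sqrt{n_e}\,\Sigma^{-1}z_e$ and $\xi_e=\sqrt{n_e}(\bar Z_e-\langle\theta,z_e\rangle)$. Then
$$\hat\theta-\theta=-B^{-2}\Sigma^{-1}\theta+\sum_e\xi_ev_e.$$
The first term has $\Sigma$-norm at most one. Any such vector $v$ satisfies
$$\langle v,z\rangle\le\|z\|_{\Sigma^{-1}}\le2\,\mathbb E|\langle\tilde\theta,z\rangle|\quad\text{for all }z,$$
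so $\|v\|_\Pi\le2\,\mathbb E\|\tilde\theta\|_\Pi$.

Line 5 uses fresh queries, so the $\xi_e$ are independent, centered and subexponential with an absolute constant. Write $|Y|_q=(\mathbb E\|Y\|_\Pi^q)^{1/q}$. Let $s_e$ be independent random signs and $g_e$ independent standard Gaussians. For $q\ge1$ and fixed scalars $a_e$, we use the symmetrization, contraction, Kahane and Gaussian comparison inequalities (Ledoux and Talagrand, 1991, Chapters 4 and 6):
$$\Big|\sum\xi_ev_e\Big|_q\le2\Big|\sum s_e\xi_ev_e\Big|_q,\qquad\Big|\sum s_ea_ev_e\Big|_q\le\max_e|a_e|\,\Big|\sum s_ev_e\Big|_q,$$
$$\Big|\sum s_ev_e\Big|_q\le C\sqrt q\,\Big|\sum s_ev_e\Big|_1,\qquad\Big|\sum s_ev_e\Big|_1\le2\Big|\sum g_ev_e\Big|_1.$$
Take $q=\ell$. The $L^q$ norm of $\max_e|\xi_e|$ is $O(\ell)$. The covariance of $\sum g_ev_e$ is at most $\Sigma^{-1}$, so $|\sum g_ev_e|_1\le\mathbb E\|\tilde\theta\|_\Pi$ by Jensen's inequality. Together with (6), this gives $|\sum\xi_ev_e|_\ell=O(\lambda\ell^2)$.

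By Markov's inequality, $\|\hat\theta-\theta\|_\Pi=O(\lambda\ell^2)$ except with probability $e^{-\ell}\le\delta/4$. Our choice of $\lambda$ makes this at most $\epsilon$, which is (1). ∎

### A.6 Query Complexity without a Link: Proof of Theorem 6.1

The $i$-th test uses $C\nu^{-2}\log(2i/\delta)$ queries, so all tests are correct with probability at least $1-\delta$. Assume this event.

**Lemma A.4.** A sweep records at most $36D$ close pairs and calls Locate at most $72D+1$ times.

*Proof.* Consider $E$ at the end of the sweep. Assign each pair to whichever endpoint was processed later, and call that trajectory its *owner*. An owner has either one close pair or at most two steps. Choose one pair per owner, and list these as $e_1,e_2,\dots$ in processing order.

Two rungs that are adjacent at the end have been adjacent ever since both were present. Close pairs are never removed. Hence $e_1,\dots,e_{t-1}$ all belonged to $E$ when the owner of $e_t$ was processed.

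At that time (2) failed for every rung, including the other endpoint of $e_t$. So some $f_t\in\mathcal F_R$ satisfies
$$f_t(e_t)^2>\lambda^2+\frac1{36}\sum_{s<t}f_t(e_s)^2.$$
By Lemma A.1, there are at most $36D$ owners. Thus there are at most $36D$ close pairs, and $|E|\le72D$. Every call to Locate after the first increases $|E|$ by one. ∎

Let $G(\tau)=\max_{\mathcal X}R-R(\tau)$. Call an order *$\gamma$-accurate* if $G(\tau')\le2G(\tau)+\gamma$ whenever $\tau'$ precedes $\tau$.

**Lemma A.5.** A sweep turns a $\gamma$-accurate order into a $(\gamma/2+6\lambda)$-accurate order.

*Proof.* When $\tau$ is processed, every rung has $G\in[0,W]$, where $W=2G(\tau)+\gamma$. The rungs are sorted, so the squared heights of the steps sum to at most $W^2$. The close pairs contribute at most $36D\eta^2=36\lambda^2$ to $\sum_{e\in E}R(e)^2$.

If (2) holds, taking $f=R$ gives $R(\tau,x(\tau))^2\le2\lambda^2+W^2/36$. If Locate is called, then $|R(\tau,x(\tau))|\le\eta\le\lambda$. In both cases,
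$$|G(\tau)-G(x(\tau))|\le G(\tau)/3+\gamma/6+2\lambda.$$
If $\tau'$ precedes $\tau$ in the new order, then $G(x(\tau'))\le G(x(\tau))$. Therefore
$$\tfrac23G(\tau')\le\tfrac43G(\tau)+\gamma/3+4\lambda,$$
which is the claim. ∎

Every order is $R_{\max}$-accurate. After $k$ sweeps, the order is $(2^{-k}R_{\max}+12\lambda)$-accurate, so the final order is $\epsilon$-accurate. Its first trajectory is optimal or precedes an optimal one, and hence has $G\le\epsilon$. By Lemma A.4, each sweep uses $O(D\log(2D))$ tests, for a total of $O(M)$. ∎

### A.7 Lower Bounds: Proof of Theorem 7.1

Taylor's theorem gives
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(x))\,\|\,\mathrm{Ber}(\sigma(y))\big)\le\tfrac12(x-y)^2\max_{t\text{ between }x\text{ and }y}\sigma'(t),$$
where $\sigma'(t)\le\min\{\frac14,e^{-|t|}\}$. If every query has divergence at most $\chi$, the chain rule and Pinsker's inequality bound the total variation between transcripts by $\sqrt{N\chi/2}$. Distinguishing two rewards with probability $3/4$ therefore requires $N\ge1/(2\chi)$.

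**(a)** We adapt the hypercube construction for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24). Take a chain of $d$ decisions $a_i\in\{\pm1\}$. For $v\in\{\pm1\}^d$, let
$$R_v(\tau)=\frac{4\epsilon}d\sum_i(1+v_ia_i).$$
Flipping $v_i$ changes any return difference by at most $16\epsilon/d$, so $\chi\le32\epsilon^2/d^2$. If $N\le d^2/(256\epsilon^2)$, neighboring rewards give transcripts within total variation $1/4$.

Let $\bar a_i$ be the mean action of the output policy. For uniform $v$, it follows that $\mathbb E[v_i\bar a_i]\le1/4$. The expected suboptimality is therefore at least $3\epsilon$. Suboptimality never exceeds $8\epsilon$, so it exceeds $\epsilon$ with probability at least $2/7>1/4$.

**(b)** Let $W=\sum_j\Delta_j$, $S=\sum_je^{\Delta_j/2}$ and $w_j=e^{\Delta_j/2}/S$. One decision leads to an outcome among $y_{-K},\dots,y_K$. For $0\le i\le K$, set
$$R_\pm(y_{-i})=W-\sum_{j\le i}\Delta_j,\qquad R_\pm(y_i)=W+\sum_{j\le i}(\Delta_j\pm8\epsilon w_j).$$
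A safe action yields $y_0$. A risky action yields $y_K$ or $y_{-K}$ with equal probability. A third action yields $y_{-K}$ with probability $3/4$ and a uniform outcome otherwise. It makes every outcome feasible and is always worse than the safe action.

The risky action has advantage $\pm4\epsilon$ over the safe one. An $\epsilon$-optimal policy plays it with probability at least $3/4$ under $R_+$, and at most $1/4$ under $R_-$. Such a policy therefore identifies the reward.

A comparison that spans no upper step has zero divergence. For one spanning a nonempty set $I$ of upper steps, (4) gives divergence at most
$$\frac12\Big(16\epsilon\sum_{j\in I}w_j\Big)^2\exp\Big(1-\sum_{j\in I}\Delta_j\Big)\le\frac{512\epsilon^2}{S^2}.$$
Thus $N\ge S^2/(1024\epsilon^2)$. Under either reward, $\sqrt\Lambda\le1+2eS$.

**(c)** Let $W=R_{\max}-2$ and $t=4\epsilon(W+1)\le1$. Take three outcomes with returns $1\pm t$, $W+1$ and $W+2$. The safe action yields the middle one. The risky action yields the lowest with probability $1/(W+1)$ and the highest otherwise. Its advantage is $\pm4\epsilon$, so success again identifies the reward. Every query has divergence at most $2t^2e^{1-W}$, which gives the bound.

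**(d)** Let $G=2\log(100m)$, and take $m$ maximal subject to $4mG\le R_{\max}$. Choose unit vectors $v_1,\dots,v_m$ in dimension $O(\log m)$ with pairwise inner products in $[-\frac14,\frac14]$. Normalized random sign vectors have this property with positive probability. Put $v_0=0$. For $c\in\{0,\dots,m\}$, define returns on $2m$ trajectories by
$$R_c(y_1)=G,\qquad R_c(y_i')=R_c(y_i)+G(1-2\langle v_c,v_i\rangle),\qquad R_c(y_{i+1})=R_c(y_i')+2G.$$
These returns are linear in $(1,v_c)$, lie in $[0,R_{\max}]$, and are pairwise at least $G/2$ apart. For $c\ge1$, their order differs from that of $R_0$ only on the pair $(y_c,y_c')$.

Each answer contradicts the true order with probability at most $e^{-G/2}=1/(100m)$. Suppose $N\le m/4$. Against noise-free answers from $R_0$, some pair $(y_c,y_c')$ is queried with probability at most $1/4$. The transcripts under $R_0$ and $R_c$ are then within total variation $1/4+2/400<1/2$. Correct rankings for these two rewards order that pair oppositely, so the algorithm cannot succeed on both with probability $3/4$. ∎
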